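# Local Search along Flat Directions for Rank-Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a convex function $R:\mathbb R^{m\times n}\to\mathbb R$ over matrices of rank at most $r^*$. Known guarantees for general $R$ match the optimal value at a rank at least proportional to $r^*\kappa$, where $\kappa$ is a rank-restricted condition number. We show that the numerator of $\kappa$ can be replaced by a bound on the *smallest* curvature of $R$ in each symmetric $s\times s$ block, at an additive cost of $O(s)$ in the rank.

In particular, suppose that $R$ has rank-restricted strong convexity $\mu$ and that its Hessian is bounded by a known operator with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge\mu$. Then a linearly convergent local search matches the optimum at rank $5\bar r$, where
$$\bar r=\min\{j\ge1:\ j\ge r^*\lambda_{j^2}/\mu\}.$$
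For every spectrum, this is optimal up to a constant factor among first-order methods that make $\exp(o(\sqrt{\bar r}))$ queries. For ridge-regularized linear models with bounded features, the rank bound drops from $O(r^*/\mu)$ to $O(r^*+(r^*/\mu)^{1/3})$. With no spectral information, the same algorithm removes both the logarithm and the square from the bounds of Axiotis & Sviridenko (2021).

## 1 Introduction

Let $R:\mathbb R^{m\times n}\to\mathbb R$ be convex and differentiable, and let $r^*\ge1$ be an integer. We study the problem
$$\min_{\operatorname{rank}(A)\le r^*}R(A).\tag{1}$$
We write $A^*$ for an optimal solution and $\Delta=R(\mathbf 0)-R(A^*)$. Since (1) is NP-hard (Natarajan, 1995), one asks for a matrix $A$ with $R(A)\le R(A^*)+\epsilon$ whose rank $r$ may exceed $r^*$ but is as small as possible.

This paper makes two contributions.

1. We give a local search algorithm whose rank guarantee needs only one direction of low curvature in each symmetric $s\times s$ block (Theorem 2.2). Consequently, at rank $r$, the largest $\Theta(r^2)$ eigenvalues of the Hessian affect only the running time.
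2. We show that the resulting rank is optimal up to a constant factor in the first-order oracle model, separately for every spectrum (Theorem A.6 and Corollary A.7).

**Bounds from the condition number.** Let $\rho_j^+$ and $\rho_j^-$ be the smoothness and strong convexity constants of $R$ along directions of rank at most $j$. Put $\kappa_j=\rho_j^+/\rho_j^-$ and $\widetilde\kappa=\rho_1^+/\rho^-_{r+r^*}\le\kappa_{r+r^*}$. Improving on Shalev-Shwartz et al. (2011), Axiotis & Sviridenko (2021) obtained rank
$$O\big(r^*\min\{\kappa_{r+r^*}\log(\Delta/\epsilon),\ \kappa_{r+r^*}^2\}\big),$$
and their proofs give the same bound with $\widetilde\kappa$. They later reached $O(r^*(\kappa+\log(\Delta/\epsilon)))$ for functions with condition number $\kappa$ (Axiotis & Sviridenko, 2022).

The strongest bound of this type that we know is due to Liu & Barber (2020). Their thresholding operators succeed when $r>(2\kappa-1)r^*$, with $\kappa$ measured between pairs of rank-$r$ matrices. In the sparse analogue of (1), Lin et al. (2026) rule out every fixed sublinear power of $\kappa$ under a form of the Small-Set Expansion Hypothesis. This suggests that a polynomial improvement needs a finer parameter than $\kappa$.

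**Bounds from the number of measurements.** A separate line of work shows that convex relaxations with $N$ linear constraints have solutions of rank $r^*+O(\sqrt N)$ (Barvinok, 1995; Pataki, 1998; Tantipongpipat et al., 2019; Li & Xie, 2023). Askari et al. (2022) and Yi & Li (2026) prove counterparts for sparse vectors. These arguments use directions that all the measurements annihilate, so they give nothing when the measurements span the space. Our bound interpolates between the two lines of work, and it can be polynomially smaller than both (Sections 3 and 4).

**Flat directions.** We add to $R$ a concave penalty on the singular values. Among any $s$ small singular values there is a direction in which the penalty is at least as concave as $R$ is convex. A Barvinok–Pataki step in that direction does not increase the penalized objective. After such steps, a solution of nearly rank $r$ pays a large penalty, so its unpenalized value must be small.

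Several ingredients are borrowed. The penalty is a sum of two minimax concave penalties (Zhang, 2010), and we shrink it along a path as in Wang et al. (2014). Rank-capped proximal steps appear in Allen-Zhu et al. (2017). Axiotis & Sviridenko (2022) used regularization to improve local search. Lemma A.3 is a penalized counterpart of the relative concavity of Liu & Barber (2020), and it offsets concavity by strong convexity as in Loh & Wainwright (2015). The new elements are the rank reduction along directions of positive curvature and the invariant that couples it to the descent.

**Roadmap.** Section 2 states the algorithm and its guarantees. Section 3 derives the spectral bound, and Section 4 applies the results to regularized learning. The main proofs and the lower bound are in Appendix A.

## 2 Algorithms & Theoretical Guarantees

Section 2.1 introduces the curvature condition and Section 2.2 gives the main theorem. Section 2.3 treats Hessians whose eigenvectors vary from point to point. Optimality is addressed in Appendix A.4.

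We write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values of $A$, and $H_j(A)$ for the sum of the first $j$ terms of its SVD. We also write $x_+=\max\{x,0\}$.

### 2.1 Flat directions

**Definition 2.1 (Flatness).** The function $R$ is *$(s,\gamma)$-flat* if the following holds for every $A$ and all $U\in\mathbb R^{m\times s}$, $V\in\mathbb R^{n\times s}$ with orthonormal columns. There is a symmetric $S\in\mathbb R^{s\times s}$ with $\|S\|_F=1$ such that
$$R(A+tUSV^\top)\le R(A)+t\langle\nabla R(A),USV^\top\rangle+\tfrac\gamma2t^2\qquad\text{for all }t\in\mathbb R.\tag{2}$$
We denote by Flat$(A,U,V)$ a routine that returns such an $S$.

The best $\gamma$ is nonincreasing in $s$, whereas $\rho_s^+$ is nondecreasing. The routine is explicit in two cases.

- **No extra information.** Every $R$ is $(1,\rho_1^+)$-flat, with $S=1$.
- **A known majorant.** Call a self-adjoint operator $\mathcal H$ on $\mathbb R^{m\times n}$ a *majorant* of $R$ if, for all $A$ and $D$,
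$$R(A+D)\le R(A)+\langle\nabla R(A),D\rangle+\tfrac12\langle D,\mathcal HD\rangle.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. The matrices $USV^\top$ with $S$ symmetric form a subspace of dimension $s(s+1)/2$. By the Courant–Fischer theorem, $R$ is $(s,\lambda_{s(s+1)/2})$-flat. The routine computes a bottom eigenvector of $\mathcal H$ compressed to this subspace.

### 2.2 Local Search

The algorithm receives $r$ and $s$, curvature bounds $\mu,\gamma,L$, a slack $\delta\in(0,1]$, and an accuracy $\epsilon$. It does not need $R(A^*)$. Set
$$\eta=\frac\delta8,\qquad \nu=\frac{\mu}{1+\eta},\qquad q=1+\lfloor\eta r\rfloor,\qquad \theta=\frac{\mu\eta^3}{6L}.$$
For a scale $a\ge0$, define the penalty and the penalized objective by
$$\phi_a(x)=\int_0^x\big[(\gamma-\nu)(a-t)_++(\gamma a-\nu t)_+\big]\,dt,\qquad \Phi_a(A)=\sum_i\phi_a(\sigma_i(A)),\qquad F_a=R+\Phi_a.$$
Also define the budget $\Gamma(a)=(r-q-s+2)\,\phi_a(a)$. A singular value is *small* if it lies in $(0,a)$.

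---

**Algorithm 1** Flat Local Search

1. Set $A\leftarrow\mathbf 0$ and $a\leftarrow\|\nabla R(\mathbf 0)\|_2/(2\gamma-\nu)$.
2. While $\Gamma(a)>\epsilon$:
   - Set $A\leftarrow$ Truncate(Step$(A,a),\,a$).
   - If $\operatorname{rank}(A)>r-q$, return $A$.
   - Set $a\leftarrow a\sqrt{1-\theta}$.
3. Return $A$.

**procedure** Step$(A,a)$

1. Compute the SVD $\sum_{i\le r}z_iu_iv_i^\top$ of $H_r(A-\nabla R(A)/L)$.
2. Set $x_i\leftarrow\arg\min_{x\ge0}\{\frac L2(x-z_i)^2+\phi_a(x)\}$.
3. Return $\sum_{i\le r}x_iu_iv_i^\top$.

**procedure** Truncate$(A,a)$

1. While $A$ has at least $s$ small singular values:
   - Let $U\Sigma V^\top$ consist of $s$ terms of the SVD of $A$ with small singular values.
   - Set $S\leftarrow\pm$Flat$(A,U,V)$, with the sign chosen so that $\langle U^\top\nabla R(A)V+\phi_a'(\Sigma),S\rangle\le0$.
   - Set $t\leftarrow\max\{t\ge0:\ 0\preceq\Sigma+tS\preceq aI\}$ and $A\leftarrow A+tUSV^\top$.
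2. Return $A$.

---

Here $\phi_a'(\Sigma)$ is the diagonal matrix with entries $\phi_a'(\Sigma_{ii})$. The scalar problem in Step is a convex quadratic with three pieces, so it has a closed-form solution.

**Theorem 2.2 (Algorithm 1 analysis).** Let $R$ be $(s,\gamma)$-flat. Suppose that $0<\mu\le\min\{\rho^-_{r+r^*},\gamma\}$, that $L\ge2\max\{\rho_{2r}^+,\gamma\}$, and that
$$r\ \ge\ (1+\delta)\Big[\Big(\frac{2\gamma}{\mu}-1\Big)r^*+\frac32(s-1)\Big].\tag{3}$$
Then for every $\epsilon>0$, Algorithm 1 returns a matrix $A$ with $\operatorname{rank}(A)\le r$ and $R(A)\le R(A^*)+\epsilon$. It performs
$$O\Big(1+\frac{L}{\mu\delta^3}\log\Big(1+\frac{rL\Delta}{\mu\epsilon}\Big)\Big)$$
iterations. Each iteration makes at most $r$ calls to Flat and evaluates at most $r+1$ gradients, all at matrices of rank at most $r$.

We prove Theorem 2.2 in Appendix A.2. The smoothness bound $L$ does not appear in (3). Taking $s=1$, $\gamma=\rho_1^+$, $\mu=\rho^-_{r+r^*}$ and $L=4\rho_r^+$, which Lemma A.1(c) permits, gives the following.

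**Corollary 2.3.** Every integer $r>(2\widetilde\kappa-1)r^*$ suffices for every $\epsilon>0$. If $r\ge(1+\delta)(2\widetilde\kappa-1)r^*$ for a fixed $\delta$, the number of iterations is $O(\kappa_{r+r^*})$ times a logarithm.

This replaces $\min\{\widetilde\kappa\log(\Delta/\epsilon),\widetilde\kappa^2\}$ by $\widetilde\kappa$ in the result of Axiotis & Sviridenko (2021), with no further assumption on $R$. Unlike their algorithms, ours takes curvature bounds as input.

The corollary also has the constant of Liu & Barber (2020), while its rank depends on smoothness only in rank-one directions. The difference can be decisive. For $R(A)=\frac12\|A-M\|_F^2+\frac12(\operatorname{tr}A)^2$ on $\mathbb R^{n\times n}$, $n\ge2$, we have $\widetilde\kappa=2$ but $\kappa_r=r+1$, so no $r\le n$ satisfies $r\ge\kappa_rr^*$.

### 2.3 Algorithmic adjustments

**Varying Hessians.** Each Hessian of $R$ may have few large eigenvalues even though every majorant has many. For this case we change Truncate in two ways. We let Flat return a unit symmetric $S$ minimizing $\langle USV^\top,\nabla^2R(A)\,USV^\top\rangle$, and we cap the step $t$.

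**Theorem 2.4 (Varying Hessians).** Suppose that $\nabla^2R$ is $L_2$-Lipschitz from the Frobenius norm to the operator norm. Let $\zeta>0$, and suppose that every $\nabla^2R(A)$ has fewer than $s(s+1)/2$ eigenvalues above $\gamma-\zeta$. Let the parameters satisfy the conditions of Theorem 2.2, and cap $t$ at $\zeta/L_2$.

Then the rank, error and iteration bounds of Theorem 2.2 hold. Truncate makes at most $r$ passes per iteration, plus at most $2rLL_2^2\Delta/(\mu\zeta^3)$ further passes over the whole run.

The proof is in Appendix A.3.

## 3 Optimization Applications

### 3.1 Objectives with a known spectrum

Let $R$ have a known majorant with eigenvalues $\lambda_1\ge\dots\ge\lambda_{mn}\ge\mu$. The last inequality loses nothing, since raising eigenvalues preserves a majorant. Put $\lambda_j=\mu$ for $j>mn$, and define
$$\bar r=\min\{j\ge1:\ j\ge r^*\lambda_{j^2}/\mu\}.\tag{4}$$
Note that $\bar r\ge r^*$.

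**Corollary 3.1.** If $0<\mu\le\rho^-_{6\bar r}$, then Algorithm 1 attains $R(A)\le R(A^*)+\epsilon$ at rank $r=5\bar r$.

*Proof.* Take $s=\lceil\sqrt2\,\bar r\rceil$, $\gamma=\lambda_{\bar r^2}$, $L=2\lambda_1$ and $\delta=1/5$. Since $s(s+1)/2\ge\bar r^2$, the function is $(s,\gamma)$-flat. The right side of (3) is at most $\frac65(2+\frac32\sqrt2)\bar r<5\bar r$. ∎

Substituting into (4) gives the following bounds. In each row the condition number may be of order $\kappa\ge2$, in which case the condition-number bounds of Section 1 are of order at least $r^*\kappa$.

| Spectrum | Rank from Corollary 3.1 |
|---|---|
| $\lambda_1=\kappa\mu$ and $\lambda_{N+1}\le\kappa_0\mu$ | $O(r^*\kappa_0+\sqrt N)$ |
| $\lambda_j\le\mu(1+\kappa j^{-\alpha})$, with $\alpha>0$ | $O\big(r^*+(r^*\kappa)^{1/(1+2\alpha)}\big)$ |
| $\lambda_j\le\mu(1+\kappa 2^{-j})$ | $O\big(r^*+\sqrt{\log(r^*\kappa)}\big)$ |

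### 3.2 Weighted low-rank approximation

These gaps occur for $R(A)=\frac12\sum_{ij}W_{ij}(A-M)_{ij}^2$ with positive weights. The Hessian has an eigenbasis of rank-one matrices, so $\widetilde\kappa$ and every $\kappa_j$ equal $\max W_{ij}/\min W_{ij}$. In (4), the largest weight is replaced by the $\bar r^2$-th largest, wherever the heavy entries lie.

## 4 Machine Learning Applications

### 4.1 Regularized linear models

Consider
$$R(A)=\frac1N\sum_{i=1}^N\ell_i(\langle X_i,A\rangle)+\frac\mu2\|A\|_F^2,\qquad 0\le\ell_i''\le1,\quad\|X_i\|_F\le1.$$
This covers ridge-regularized matrix sensing, matrix completion and bilinear logistic regression. The condition number can be as large as $1+1/\mu$, even along rank-one directions. However, the majorant $\mathcal H=\mu I+\frac1N\sum_iX_i\otimes X_i$ satisfies $\operatorname{tr}(\mathcal H-\mu I)\le1$ for all $N$, $m$ and $n$.

**Corollary 4.1.** Let $R$ be $\mu$-strongly convex with a known majorant satisfying $\operatorname{tr}(\mathcal H-\mu I)\le T$, where $T>0$. Then Algorithm 1 attains $R(A)\le R(A^*)+\epsilon$ at every rank
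$$r\ge(1+\delta)\big(r^*+4(r^*T/\mu)^{1/3}\big).$$

*Proof.* Let $x=(r^*T/\mu)^{1/3}$ and $s=\lceil2x\rceil$. Since $\mathcal H\succeq\mu I$, we have $\lambda_j\le\mu+T/j$, so we may take $\gamma=\mu+2T/s^2$. The bracket in (3) is then $r^*+4x^3/s^2+\frac32(s-1)\le r^*+4x$. ∎

### 4.2 Multiclass classification

Let $R$ be the average softmax loss of the scores $Ax_i$, with $\|x_i\|_2\le1$, plus $\frac\mu2\|A\|_F^2$. The Hessian of the loss is
$$\frac1N\sum_i\big(\operatorname{diag}(p_i)-p_ip_i^\top\big)\otimes x_ix_i^\top,$$
where $p_i$ is the vector of predicted probabilities. Its eigenvectors depend on $A$, but its trace is at most $1$, and it is Lipschitz with an absolute constant.

Apply Theorem 2.4 with $s=\lceil2(r^*/\mu)^{1/3}\rceil$, $\zeta=1/s^2$ and $\gamma=\mu+3/s^2$. The calculation above shows that every rank $r\ge(1+\delta)(r^*+5(r^*/\mu)^{1/3})$ suffices, for any number of classes.

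## 5 Conclusions

For a given spectrum, the rank that a first-order method needs in order to match the optimum of (1) is the fixed point (4), up to a constant factor. The familiar bound $r^*\kappa$ corresponds to spectra with about $(r^*\kappa)^2$ eigenvalues comparable to the largest. We have not determined the best constant for each spectrum. Our iteration count still depends on the condition number, and we have not evaluated the algorithm experimentally.

## A Appendix

### A.1 Preliminaries and Notation

We use $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The numbers $\rho_j^-$ and $\rho_j^+$ are the best constants such that
$$\frac{\rho_j^-}2\|D\|_F^2\le R(A+D)-R(A)-\langle\nabla R(A),D\rangle\le\frac{\rho_j^+}2\|D\|_F^2$$
for all $A$ and all $D$ of rank at most $j$.

**Lemma A.1.**

(a) $\|A-B\|_F^2\ge\sum_i(\sigma_i(A)-\sigma_i(B))^2$.

(b) If $\alpha>0$ and $\operatorname{rank}(B)\le j$, then $\langle W,B\rangle-\frac\alpha2\|B\|_F^2\le\frac1{2\alpha}\sum_{i\le j}\sigma_i(W)^2$.

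(c) $\rho^+_{2j}\le2\rho_j^+$.

*Proof.* Part (a) is due to Mirsky (1960). The left side of (b) equals $(\|W\|_F^2-\|W-\alpha B\|_F^2)/(2\alpha)$, so (b) follows from (a). For (c), use the SVD to split $D$ into orthogonal pieces $D_1,D_2$ of rank at most $j$. Convexity gives $R(A+D)\le\frac12R(A+2D_1)+\frac12R(A+2D_2)$, and we apply $\rho_j^+$ to each term. ∎

### A.2 Proof of Theorem 2.2 (local search)

Fix a scale $a>0$ and omit it from the notation. Put
$$\tau=(2\gamma-\nu)a,\qquad b=\frac{\gamma a}{\nu}\ge a,\qquad c=\frac{(\gamma-\nu)a^2}2,\qquad \Lambda=\frac{r^*\tau^2}{2\nu}+rc.$$
The function $\phi$ is continuously differentiable, with $0\le\phi'\le\phi'(0)=\tau$. Integrating gives
$$\phi(x)=\begin{cases}\tau x-\frac\gamma2x^2&0\le x\le a,\\[2pt] c+\gamma ax-\frac\nu2x^2&a\le x\le b,\\[2pt] c+\frac\nu2b^2&x\ge b.\end{cases}\tag{5}$$

We show that Truncate never increases $F$, that Step contracts $F$ towards the level $R(A^*)+\Lambda$, and that $\Lambda$ is strictly below the budget $\Gamma$.

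**Lemma A.2 (Truncation).** On an input of rank at most $r$, Truncate makes at most $r$ passes and increases neither $F$ nor the rank. Its output has at most $s-1$ small singular values.

*Proof.* Consider one pass. We have $A=A'+U\Sigma V^\top$ with $U^\top A'=0$ and $A'V=0$. Since $0\prec\Sigma\prec aI$ and $S\neq0$, the step $t$ is positive and finite.

The nonzero singular values of $A+tUSV^\top$ are those of $A'$ together with the nonzero eigenvalues of $\Sigma+tS$. These eigenvalues lie in $[0,a]$. By (5), they contribute $\tau\operatorname{tr}(\Sigma+tS)-\frac\gamma2\|\Sigma+tS\|_F^2$ to $\Phi$. Hence
$$\Phi(A+tUSV^\top)-\Phi(A)=t\langle\phi'(\Sigma),S\rangle-\tfrac\gamma2t^2.\tag{6}$$
When we add (2), the quadratic terms cancel. So $F$ changes by at most $t\langle U^\top\nabla R(A)V+\phi'(\Sigma),S\rangle\le0$.

The new rank is at most $\operatorname{rank}(A')+s=\operatorname{rank}(A)$. By maximality of $t$, some eigenvalue of $\Sigma+tS$ equals $0$ or $a$. Thus each pass lowers the number of small singular values. ∎

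The next lemma explains the shape of the penalty.

**Lemma A.3 (Linearizing the penalty).** Let $X=\sum_ix_iu_iv_i^\top$ and $Y=\sum_iy_iu_iv_i^\top$, where $(u_i)$ and $(v_i)$ are orthonormal and $x_i\ge0$. Suppose that $y_i=\phi'(x_i)$ when $x_i>0$, and that $y_i\in[0,\tau]$ when $x_i=0$. If $\operatorname{rank}(X)\le r$, then
$$\Phi(X)+\langle Y,A^*-X\rangle\le\Lambda+\frac\nu2\|A^*-X\|_F^2.$$

*Proof.* Expanding the square gives
$$\Phi(X)+\langle Y,A^*-X\rangle-\frac\nu2\|A^*-X\|_F^2=\sum_i\Big[\phi(x_i)-x_iy_i-\frac\nu2x_i^2\Big]+\langle Y+\nu X,A^*\rangle-\frac\nu2\|A^*\|_F^2.$$
The singular values of $Y+\nu X$ are the numbers $y_i+\nu x_i$. By Lemma A.1(b), the last two terms sum to at most
$$\frac{r^*\tau^2}{2\nu}+\frac1{2\nu}\sum_i\big((y_i+\nu x_i)^2-\tau^2\big)_+.$$
Indices with $x_i=0$ contribute nothing to either sum. It therefore suffices to show, for $x>0$, that
$$h(x):=\phi(x)-x\phi'(x)-\frac\nu2x^2+\frac1{2\nu}\big((\phi'(x)+\nu x)^2-\tau^2\big)_+\le c.$$
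We use (5) and the relation $\nu b=\gamma a\le\tau$.

- If $x\le a$, then $\phi'(x)+\nu x=\tau-(\gamma-\nu)x\in[0,\tau]$. So $h(x)=(\gamma-\nu)x^2/2\le c$.
- If $a\le x\le b$, then $\phi'(x)+\nu x=\gamma a\le\tau$. So $h(x)=c$.
- If $x\ge b$, then $h(x)=c-\frac\nu2(x^2-b^2)+\frac1{2\nu}(\nu^2x^2-\tau^2)_+\le c$. ∎

**Lemma A.4 (Progress).** Let $\operatorname{rank}(A)\le r-q$, let $X=$ Step$(A,a)$, and let $Q=6L/(\mu\eta^2)$. Then $F(X)\le F(A)$ and
$$F(X)-R(A^*)\le\Big(1-\frac1Q\Big)\big(F(A)-R(A^*)\big)+\frac\Lambda Q.$$

*Proof.* Let $G=\nabla R(A)$, and let $Z=A-G/L=\sum_iz_iu_iv_i^\top$ be a full SVD extending the one in Step. Set $x_i=0$ for $i>r$. Write $d=\|X-A\|_F$ and $e=\|A^*-X\|_F$.

*Descent.* Lemma A.1(a) and the choice of the $x_i$ give
$$\frac L2\|A-Z\|_F^2+\Phi(A)\ge\sum_i\Big[\frac L2(\sigma_i(A)-z_i)^2+\phi(\sigma_i(A))\Big]\ge\frac L2\|X-Z\|_F^2+\Phi(X).$$
The second inequality holds term by term, because $\sigma_i(A)=x_i=0$ for $i>r$. Rearranging, we get $\langle G,X-A\rangle+\frac L2d^2+\Phi(X)\le\Phi(A)$. Since $\rho_{2r}^+\le L/2$, we also have
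$$R(X)\le R(A)+\langle G,X-A\rangle+\tfrac L4d^2.\tag{7}$$
Together these yield
$$F(A)-F(X)\ge\tfrac L4d^2.\tag{8}$$

*The effect of the rank cap.* Let $y_i=L(z_i-x_i)$ for $i\le r$, and $y_i=\min\{Lz_i,\tau\}$ for $i>r$. By the optimality conditions for the $x_i$, the matrix $Y=\sum_iy_iu_iv_i^\top$ satisfies the hypothesis of Lemma A.3. Moreover,
$$-G=Y+E+L(X-A),\qquad\text{where }E=\sum_{i>r}(Lz_i-\tau)_+u_iv_i^\top.\tag{9}$$

Suppose that $E\ne0$. For each $i\le r$ we have $Lx_i\ge Lz_i-\tau\ge\|E\|_2$. Thus $X$ has $r$ singular values of size at least $\|E\|_2/L$, while $A$ has rank at most $r-q$. Lemma A.1(a) gives $\|E\|_2\le Ld/\sqrt q$.

Let $P$ be the projection onto the orthogonal complement of $u_1,\dots,u_r$. Then $PE=E$. The matrix $P(A^*-X)=PA^*$ has rank at most $r^*$ and Frobenius norm at most $e$, so its nuclear norm is at most $\sqrt{r^*}\,e$. Since $q>\eta r\ge\eta r^*$, we obtain
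$$\langle E,A^*-X\rangle\le\sqrt{r^*}\,\|E\|_2\,e\le L\eta^{-1/2}de.\tag{10}$$
This is also true when $E=0$.

*Comparison with $A^*$.* As $\operatorname{rank}(A^*-A)\le r+r^*$, we have
$$R(A^*)\ge R(A)+\langle G,A^*-A\rangle+\frac\mu2\|A^*-A\|_F^2.$$
Subtract this from (7), substitute (9), and use $\|A^*-A\|_F^2\ge e^2+2\langle X-A,A^*-X\rangle$. The result is
$$R(X)-R(A^*)\le\langle Y+E,A^*-X\rangle+(L-\mu)\langle X-A,A^*-X\rangle-\frac\mu2e^2+\frac L4d^2.$$
Now add $\Phi(X)$, apply Lemma A.3 and (10), and maximize over $e$:
$$\begin{aligned}F(X)-R(A^*)-\Lambda&\le L(1+\eta^{-1/2})de-\frac{\mu-\nu}2e^2+\frac L4d^2\\&\le\Big[\frac{2L(1+\eta^{-1/2})^2}{\mu-\nu}+1\Big]\frac L4d^2.\end{aligned}$$
We have $(1+\eta^{-1/2})^2\le2(1+\eta)/\eta$ and $\mu-\nu=\mu\eta/(1+\eta)$. So the bracket is at most $4(1+\eta)^2L/(\mu\eta^2)+1$. This is at most $Q-1$, because $\eta\le1/8$ and $L\ge2\mu$. By (8),
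$$F(X)-R(A^*)-\Lambda\le(Q-1)\big(F(A)-F(X)\big),$$
which rearranges to the claim. ∎

**Lemma A.5 (Budget).** Condition (3) implies $\Lambda\le(1-\eta)\Gamma$, $\ \Gamma\le r\tau^2/\mu$, and $q\le r$.

*Proof.* Let $w=\tau a/2$ and $K=2\gamma/\nu-1$. Direct calculation gives $\phi(a)=w+c$, $c\le w/2$ and $\tau^2/(2\nu)=Kw$. Therefore
$$\Gamma-\Lambda=rw-\big((q-1)+(s-1)\big)(w+c)-r^*Kw\ge w\Big[r-\tfrac32\eta r-\tfrac32(s-1)-r^*K\Big].$$
Since $\gamma\ge\mu$, we have $K\le(1+2\eta)(2\gamma/\mu-1)$. By (3) and $\eta\le1/8$,
$$r^*K+\tfrac32(s-1)\le\frac{1+2\eta}{1+8\eta}\,r\le(1-3\eta)r.$$
Hence $\Gamma-\Lambda\ge\frac32\eta rw$. On the other hand, $\Gamma\le r(w+c)\le\frac32rw\le r\tau^2/\mu$. This proves the first two claims. Finally, $\Gamma>0$ forces $r-q-s+2\ge1$, so $q\le r$. ∎

*Proof of Theorem 2.2.* If $\nabla R(\mathbf 0)=0$, the algorithm returns the global minimizer $\mathbf 0$. Otherwise, we claim that whenever the main loop condition is tested,
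$$\operatorname{rank}(A)\le r-q\qquad\text{and}\qquad F_a(A)\le R(A^*)+\Gamma(a).\tag{11}$$
Initially $\tau=\tau_0:=\|\nabla R(\mathbf 0)\|_2$. Strong convexity at $\mathbf 0$ and Lemma A.1(b) give $\Delta\le r^*\tau_0^2/(2\mu)\le\Lambda\le\Gamma$. So (11) holds at the start.

Suppose that (11) holds and an iteration produces $A^+$. Then $\operatorname{rank}(A^+)\le r$, and Lemmas A.2, A.4 and A.5 give
$$F_a(A^+)-R(A^*)\le\Big(1-\frac\eta Q\Big)\Gamma(a)=(1-\theta)\Gamma(a).\tag{12}$$
There are two cases.

- Suppose that $\operatorname{rank}(A^+)>r-q$. At most $s-1$ singular values of $A^+$ are small, so at least $r-q-s+2$ of them are at least $a$. Thus $\Phi_a(A^+)\ge\Gamma(a)$. By (12), the returned matrix satisfies $R(A^+)\le R(A^*)$.
- Otherwise the scale becomes $a'=a\sqrt{1-\theta}$. Since $\Gamma(a)$ is proportional to $a^2$, we have $\Gamma(a')=(1-\theta)\Gamma(a)$. The integrand defining $\phi_a$ is nondecreasing in $a$, so $F_{a'}\le F_a$. Hence (12) restores (11).

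If the loop ends because $\Gamma(a)\le\epsilon$, then (11) gives $R(A)\le F_a(A)\le R(A^*)+\epsilon$.

It remains to count iterations. A rank-one step from $\mathbf 0$ along the top singular pair of $-\nabla R(\mathbf 0)$ shows that $\Delta\ge\tau_0^2/(2\rho_1^+)\ge\tau_0^2/L$. By Lemma A.5, the initial budget is at most $rL\Delta/\mu$. Each iteration multiplies it by $1-\theta$, and $1/\theta=O(L/(\mu\delta^3))$. The cost of an iteration follows from Lemma A.2. ∎

### A.3 Proof of Theorem 2.4 (varying Hessians)

*Proof.* Let $D=USV^\top$ be the direction chosen in a pass. By the Courant–Fischer theorem, $\langle D,\nabla^2R(A)D\rangle\le\gamma-\zeta$. For $0\le t\le\zeta/L_2$, Taylor's theorem gives
$$R(A+tD)-R(A)-t\langle\nabla R(A),D\rangle\le\frac{\gamma-\zeta}2t^2+\frac{L_2}6t^3\le\frac\gamma2t^2-\frac\zeta3t^2.$$
By (6) and the choice of sign, every pass lowers $F_a$ by at least $\zeta t^2/3$. No pass increases the rank or the number of small singular values. An uncapped pass lowers that number, so there are at most $r$ uncapped passes per iteration. A capped pass lowers $F_a$ by at least $\zeta^3/(3L_2^2)$.

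The quantity $F_a(A)$ starts at $R(\mathbf 0)$ and never increases during the run. Every iterate has rank at most $r$, so strong convexity at $\mathbf 0$ and Lemma A.1(b) give
$$F_a(A)\ge R(A)\ge R(\mathbf 0)-\frac{r\tau_0^2}{2\mu}\ge R(\mathbf 0)-\frac{rL\Delta}{2\mu}.$$
This bounds the number of capped passes as claimed. Flatness entered the proof of Theorem 2.2 only through Lemma A.2, so the rest of that proof applies unchanged. ∎

### A.4 Tightness of the analysis

We use an indistinguishability argument in the style of Nemirovski & Yudin (1983). An algorithm may be randomized, may query $(R(A),\nabla R(A))$ at matrices of any rank, and has unlimited computation between queries.

We need the Hanson–Wright inequality (Rudelson & Vershynin, 2013). There is an absolute constant $c_1>0$ such that, for a vector $\xi$ of independent uniform signs, a square matrix $W$ and $t>0$,
$$\Pr\big[|\xi^\top W\xi-\operatorname{tr}W|>t\big]\le2\exp\big(-c_1\min\{t^2/\|W\|_F^2,\ t/\|W\|_2\}\big).$$

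**Theorem A.6.** There is an absolute constant $c_0>0$ with the following property. Let $r^*\le p\le\min\{m,n\}$, $\mu>0$ and $\beta=32\mu p/r^*$. Let $\Pi$ be the projection onto the top left $p\times p$ block.

There is a distribution over $\mu$-strongly convex functions $R$ with majorant $\mu I+\beta\Pi$ such that any algorithm making $N$ queries returns a matrix with
$$\operatorname{rank}(A)\le p/4\qquad\text{and}\qquad R(A)\le R(A^*)+\Delta/4$$
with probability at most $2(N+1)\exp(-c_0\sqrt p)$.

*Proof.* Identify the block with $\mathbb R^{p\times p}$. Let $J=I_p/\sqrt p$, and let $\mathcal K_0$ be the Frobenius ball of radius $1/2$ around $J$.

Partition $\{1,\dots,p\}$ into $r^*$ groups of size at most $2p/r^*$, and draw $\xi\in\{\pm1\}^p$ uniformly. Let $B_{ij}=\xi_i\xi_j/\sqrt p$ if $i$ and $j$ lie in the same group, and $B_{ij}=0$ otherwise. Then $\operatorname{rank}(B)\le r^*$ and $\|B\|_F^2\le2p/r^*$. Define
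$$\mathcal K_\xi=\operatorname{conv}(\mathcal K_0\cup\{B\}),\qquad R_\xi(A)=\frac\mu2\|A\|_F^2+\frac\beta2\operatorname{dist}(\Pi A,\mathcal K_\xi)^2,$$
and define $R_0$ in the same way from $\mathcal K_0$.

Half the squared distance to a closed convex set is convex and $1$-smooth, and its gradient is the point minus its projection. So $R_\xi$ has the stated strong convexity and majorant. Also,
$$0\le R_\xi(A^*)\le R_\xi(B)\le\beta/32,\qquad \Delta\le R_\xi(\mathbf 0)\le\beta/8.$$
A successful output must therefore satisfy $R_\xi(A)\le\beta/16$. If $\operatorname{rank}(A)\le p/4$, then Lemma A.1(a) gives $\|\Pi A-J\|_F\ge\sqrt3/2$, and so
$$R_0(A)\ge\frac\beta2\Big(\frac{\sqrt3-1}2\Big)^2>\frac\beta{16}.\tag{13}$$

Fix a matrix $A$. We bound the probability that $R_\xi$ and $R_0$ differ at $A$ in value or gradient. If $\Pi A\in\mathcal K_0$, they agree. Otherwise let $W=(\Pi A-J)/\|\Pi A-J\|_F$. If $\langle W,B-J\rangle\le1/2$, then $\mathcal K_\xi$ lies in the halfspace $\{X:\langle W,X-J\rangle\le1/2\}$. In that case $\Pi A$ has the same projection $J+W/2$ onto both sets, and the functions again agree.

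Now $\langle W,B-J\rangle=\xi^\top W'\xi/\sqrt p$, where $W'$ keeps only the off-diagonal entries of $W$ within groups. We have $\operatorname{tr}W'=0$ and $\|W'\|_2\le\|W'\|_F\le1$. The Hanson–Wright inequality with $t=\sqrt p/2$ bounds the probability of disagreement by $2\exp(-c_0\sqrt p)$, where $c_0=c_1/4$.

Finally, fix the random choices of the algorithm and run it on $R_0$. Its $N$ queries and its output do not depend on $\xi$. Except with probability $2(N+1)\exp(-c_0\sqrt p)$, the two functions agree at all these points. The run on $R_\xi$ is then identical, and it fails by (13). ∎

**Corollary A.7 (Every spectrum).** Fix $\lambda_1\ge\dots\ge\lambda_{mn}\ge\mu>0$, and suppose that $\bar r$ from (4) satisfies $33r^*<\bar r\le\min\{m,n\}$. There is an operator $\mathcal H$ with these eigenvalues for which the following holds.

Suppose that an algorithm attains error $\Delta/4$ at rank at most $\bar r/264$, with probability at least $1/2$, on every $\mu$-strongly convex function with majorant $\mathcal H$. Then it makes at least $\frac14\exp(c_0\sqrt{\bar r/66})-1$ queries in the worst case, even if it is given $\mathcal H$.

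*Proof.* Let $j=\bar r-1$ and $p=\lfloor j/33\rfloor$. Then $p\ge r^*$ and $\bar r\le33(p+1)\le66p$. By minimality of $\bar r$,
$$\lambda_{p^2}\ge\lambda_{j^2}>\mu j/r^*\ge33\mu p/r^*\ge\mu+\beta.$$
Let $\mathcal H$ be diagonal in the basis of matrix entries, with its $p^2$ largest eigenvalues on the top left block. Then $\mathcal H\succeq\mu I+\beta\Pi$, and Theorem A.6 applies. ∎

On these instances Algorithm 1 can use $L=2\mu\bar r/r^*$. It then reaches error $\Delta/4$ at rank $5\bar r$ with $O(\bar r^2\log\bar r)$ queries.

If instead $\bar r\le33r^*$, then Corollary 3.1 gives rank $O(r^*)$. This is also optimal up to a constant, since rank $r^*$ is needed for small $\epsilon$ when $R(A)=\frac\mu2\|A-B\|_F^2$ and $\operatorname{rank}(B)=r^*$.

The exponent $1/3$ in Corollary 4.1 is optimal in the same sense. Take $p=\lfloor(r^*T/(32\mu))^{1/3}\rfloor$. Then $\operatorname{tr}(\beta\Pi)=32\mu p^3/r^*\le T$, so Theorem A.6 applies to that class whenever $r^*\le p\le\min\{m,n\}$.
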